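# Constrained Stochastic Multi-Objective Descent without Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of carrying out constrained stochastic multi-objective optimization (CSMOO) without tracking, that is, with every update computed from the current mini-batch alone. Firstly, we ask how large the batch must be for the expected update to decrease all $m$ objectives, and every active one among $n$ constraints, wherever the Fritz John residual is at least $\epsilon$. For $m+n\ge4$ and small $\epsilon$, the answer is $2^{\Theta(m+n)}\log^2(1/\epsilon)$, whereas sample averaging uses batches of order $\epsilon^{-2}$. No convexity, linear independence or constraint qualification is assumed. Secondly, we prove that gradient methods without tracking need $\exp(2^{\Theta(m)}\log^3(1/\epsilon))$ iterations to improve $m\ge4$ objectives together, for batch sizes from this order up to $\epsilon^{-2+\alpha}$ with any fixed $\alpha>0$. The lower bound covers all randomized and time-varying aggregation rules, and it holds already for linear objectives. Averaging gradients before aggregating them therefore gives a superpolynomial advantage, which momentum applied after aggregation cannot recover.

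## 1 Introduction

Gradient-based multi-objective optimization (MOO) rests on one geometric fact. At a feasible point that violates the Fritz John condition, some direction improves every objective and every active constraint. When the functions are expectations, such a direction has to be computed from samples. It depends nonlinearly on the gradients, so unbiased gradients do not give an unbiased direction, and the expected update can worsen an objective or leave the feasible set.

Two remedies are in use: i) large batches, which make the noise small at every step (Liu and Vicente, 2021); ii) tracking, which carries estimates from one step to the next. The CSMOO framework of Anonymous (n.d.), the starting point of this work, takes the second route. It maintains a moving average of the value and the gradient of every objective and constraint, expressly to avoid large batches. This raises a basic question: *is one of the two remedies necessary, or could a better rule for combining a small batch replace both?* Counterexamples for particular rules do not settle it.

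We answer the question for all rules. Our contributions are as follows.

- We construct a rule whose expected update is a feasible common descent direction at every point with Fritz John residual at least $\epsilon$. Its batch size is $2^{O(m+n)}\log^2(1/\epsilon)$ in every dimension, and the resulting algorithm reaches an $\epsilon$-Fritz John point (Theorems 1 and 2).

- We prove that the squared logarithm and the exponential dependence on $m+n$ are both necessary when $m+n\ge4$ (Theorem 3). For three objectives, the answer is $\Theta(\log(1/\epsilon))$ (Theorem 5).

- We prove that the optimal iteration complexity of small-batch gradient methods without tracking is quasi-polynomial in $1/\epsilon$ and doubly exponential in $m$ (Theorem 4 and Corollary 1). Polynomial complexity requires batches of size at least $\epsilon^{-2+o(1)}$.

**Notations.** We write $[p]=\{1,\dots,p\}$ and $\Delta_p$ for the probability simplex. Vector inequalities are componentwise, and $c,C>0$ are absolute constants whose values may change. The *margin* of a matrix $J$ with rows $a_1,\dots,a_p$ is
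$$\operatorname{mar}(J)=\min_{w\in\Delta_p}\|J^\top w\|=\max_{\|v\|\le1}\min_i\langle a_i,v\rangle .$$
The *coefficient norm* of a polynomial is the sum of the absolute values of its coefficients.

## 2 Related Works

### 2.1 Gradient-Based Multi-Objective Optimization

Multi-gradient descent (MGDA) follows the shortest vector in the convex hull of the gradients (Fliege and Svaiter, 2000; Désidéri, 2012). PCGrad (Yu et al., 2020) and CAGrad (Liu et al., 2021) are other aggregation rules, and Hu et al. (2026) give a unified convergence analysis of gradient aggregation. Liu and Vicente (2021) identified the bias of mini-batch MGDA. Zhou et al. (2022) showed that stochastic MGDA, PCGrad and CAGrad can fail to converge. The sharper rates of Huang and Chen (2026) and Chen (2026) concern growing batches. Our lower bounds apply to every aggregation rule.

### 2.2 Stochastic and Constrained Methods with Tracking

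Tracking of the individual gradients is used by Fernando et al. (2023) and, with variance reduction, by Zhuo et al. (2026). Double-sampling methods carry a weight vector between iterations (Chen et al., 2023; Xiao et al., 2023). For expectation constraints, Liu et al. (2019) build convex surrogates recursively, and Anonymous (n.d.) combines this approach with Tchebycheff scalarization. These works show that tracking suffices. We know of no earlier polylogarithmic batch bound for common descent without a rank assumption, and of no superpolynomial lower bound for all rules without tracking.

### 2.3 Rational Approximation and Unbiased Estimation

Several ingredients below are classical. The link between sample size and polynomial degree goes back to Halmos (1946). Our rational gate and the logarithmic integral in our lower bounds come from Newman's (1964) work on $|x|$. Clearing a positive denominator to preserve a sign is the device of Beigel et al. (1995), and Dereziński and Mahoney (2019) use determinant weights to remove the bias of a matrix inverse. Our hard instance uses the tent-map expansion of the parabola (Yarotsky, 2017), in the spirit of the small polyhedral approximations of Ben-Tal and Nemirovski (2001). The three-objective bound parallels the degree bounds for an intersection of two majorities (Minsky and Papert, 1969; O'Donnell and Servedio, 2010).

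## 3 Preliminaries

**Constrained Stochastic Multi-Objective Optimization.** For $m\ge1$ and $n\ge0$, the problem is
$$\min_{x\in\mathbb R^d}\ (f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_j(x)\le0,\ \ j\in[n],\tag{1}$$
where $f_i(x)=\mathbb E f_i(x,\xi)$ and $g_j(x)=\mathbb E g_j(x,\xi)$. We set $q=m+n$ and take $\epsilon\in(0,1/2]$. One *sample* at $x$ consists of all $\nabla f_i(x,\xi)$, $\nabla g_j(x,\xi)$ and $g_j(x,\xi)$ for a fresh independent $\xi$.

**Assumption 1** (Smoothness and moments). *The gradients $\nabla f_i$ and $\nabla g_j$ are $L$-Lipschitz for some $L$. Samples are unbiased, and*
$$\mathbb E\|\nabla f_i(x,\xi)\|^2\le1,\qquad \mathbb E\big[\|\nabla g_j(x,\xi)\|^2+g_j(x,\xi)^2\big]\le1 .$$

**Fritz John Residual.** Define
$$R(x)=\min_{(\nu,\mu)\in\Delta_q}\max\Big\{\Big\|\sum_i\nu_i\nabla f_i(x)+\sum_j\mu_j\nabla g_j(x)\Big\|,\ -\sum_j\mu_jg_j(x)\Big\}.\tag{2}$$
A feasible point satisfies the Fritz John (FJ) condition exactly when $R(x)=0$. We call $x$ an *$\epsilon$-FJ point* if $R(x)<\epsilon$ and all $g_j(x)\le\epsilon$. The minimizing multipliers then satisfy $\sum_j\mu_j|g_j(x)|\le3\epsilon$. For $n=0$, $R$ is the usual measure of Pareto stationarity.

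**Descent Rules.** A *rule with batch size $B$* is a measurable, possibly randomized map $H$ from $B$ samples to $\mathbb R^d$. It is an *$\epsilon$-descent rule* if, for every problem satisfying Assumption 1 and every $x$ with $R(x)\ge\epsilon$, the mean $h=\mathbb EH$ exists and
$$\langle\nabla f_i(x),h\rangle>0\ \ \text{for all } i,\qquad \langle\nabla g_j(x),h\rangle>0\ \ \text{whenever } g_j(x)\ge0 .\tag{3}$$
Let $B^*(m,n,\epsilon)$ be the least $B$ for which such a rule exists in every dimension.

**Stateless Methods.** A *stateless method* iterates $x_{t+1}=x_t-H_t$, where $H_t$ is a function of $B$ fresh samples at $x_t$. The function may depend arbitrarily on $t$ and on a random seed shared by all iterations. For $n=0$, this includes mini-batch MGDA, PCGrad and CAGrad with any step-size schedule, clipping or normalization.

## 4 Methodology

Condition (3) is unchanged when $h$ is multiplied by a positive number. We therefore approximate a common descent direction by a rational function, discard its positive denominator, and estimate the numerator without bias. This section first constructs the polynomial and then derives the algorithm.

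### 4.1 Polynomial Weights

Let $J$ have $p$ rows of norm at most one. Put
$$G=JJ^\top,\qquad \eta=\epsilon^2/16,\qquad M=G+\eta I,\qquad Z=2p/\eta .$$

**Candidate Weights.** For $S\subseteq[p]$, let $w^S$ vanish outside $S$ and solve $M_{SS}w^S_S=\mathbf 1$. Let $D_S=\det M_{SS}$, with $D_\emptyset=1$. Define $z^S_i=w^S_i$ for $i\in S$ and $z_i^S=(Mw^S)_i-1$ for $i\notin S$. The condition $z^S\ge0$ says that $w^S$ minimizes $\frac12w^\top Mw-\mathbf 1^\top w$ over $w\ge0$.

**Rational Selection.** Let $\ell=\lceil\log_2(4pZ)\rceil$, $r=\lceil\log_9(4^{p+1}Z)\rceil$ and $k=2r(\ell+1)$. We test signs with the gate
$$\sigma(z)=\frac{\psi(z)}{\psi(z)+\psi(-z)},\qquad \psi(z)=\prod_{j=0}^{\ell}(2^{-j}+z)^{2r}.\tag{4}$$
Combining the candidates and clearing denominators gives
$$\begin{aligned}W(G)&=A(G)\sum_{S}\Big(\prod_{i=1}^p\sigma(z_i^S/Z)\Big)w^S,\\ A(G)&=\prod_SD_S^{\,pk+1}\prod_{i=1}^p\big(\psi(z_i^S/Z)+\psi(-z_i^S/Z)\big).\end{aligned}\tag{5}$$

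**Theorem 1** (Polynomial common descent). *Let $\Xi=p+\log(1/\epsilon)$. The entries of $W$ are polynomials in $G$ of degree at most $D\le Cp^22^p\,\Xi^2$. Let $\bar W$ be $W$ divided by the sum of their coefficient norms. Whenever $\operatorname{mar}(J)\ge\epsilon$,*
$$G\,\bar W(G)\ge\exp(-Cp^22^p\,\Xi^3)\,\mathbf 1 .$$

**Unbiased Estimation.** Let $\hat J_0,\dots,\hat J_{2D}$ be independent unbiased samples of $J$ whose rows have second moment at most one. Set $\hat G_l=\hat J_{2l-1}\hat J_{2l}^\top$. In each monomial of $\bar W$, replace the $l$-th factor by the corresponding entry of $\hat G_l$, and call the result $\hat W$. By independence, a row of $\hat J_0$ times such a product has the correct mean and has second moment at most one. Linearity and Minkowski's inequality give
$$\mathbb E\big[\hat J_0^\top\hat W\big]=J^\top\bar W(G),\qquad \mathbb E\|\hat J_0^\top\hat W\|^2\le1 .\tag{6}$$

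### 4.2 Algorithmic Development

A small batch cannot tell which constraints are active. Following the idea of Topkis and Veinott (1967), we keep all constraints together with their values. We apply Section 4.1, with accuracy $\epsilon/3$, to the $p=q+1$ rows
$$(\nabla f_i(x),\,0),\qquad(\nabla g_j(x),\,-g_j(x)),\qquad(0,\,1)\qquad\text{in }\mathbb R^{d+1}.\tag{7}$$

---

**Algorithm 1:** Stateless polynomial descent

---

**Input:** Feasible $x_0$, accuracy $\epsilon$, step size $\gamma$, horizon $T$.

**for** $t=0,\dots,T-1$ **do**

1. Draw $2D+1$ samples at $x_t$ and form the sampled matrices (7).
2. Let $H_t$ be the first $d$ coordinates of $\hat J_0^\top\hat W$.
3. Set $x_{t+1}=x_t-\gamma H_t$.

**Output:** The iterates $x_0,\dots,x_T$.

---

**Theorem 2** (Descent and convergence). *Let Assumption 1 hold, and put $\Xi=q+\log(1/\epsilon)$ and $\kappa=\exp(-Cq^22^q\,\Xi^3)$.*

*i) Algorithm 1 uses an $\epsilon$-descent rule with batch size at most $Cq^22^q\,\Xi^2$. The inner products in (3) are at least $\kappa$.*

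*ii) Let $\Gamma>0$ and $\beta\in(0,1)$, and choose*
$$T=\Big\lceil\frac{(16q+L)(\Gamma+1)^2}{\beta\kappa^2\epsilon^2}\Big\rceil,\qquad\gamma=\frac{\Gamma+1}{\kappa T}.$$
*Let $\tau$ be the first $t$ with $R(x_t)<\epsilon$. With probability at least $1-\beta$, for all $t\le\min\{\tau,T\}$ and all $i,j$,*
$$f_i(x_t)\le f_i(x_0)-\gamma\kappa t+\epsilon,\qquad g_j(x_t)\le\epsilon .\tag{8}$$

On this event, either the run reaches an $\epsilon$-FJ point at which no objective has increased by more than $\epsilon$, or it lowers every objective by more than $\Gamma$. The first case must occur if $f_i(x_0)-\inf f_i\le\Gamma$ for some $i$.

## 5 Lower Bounds

### 5.1 Batch Size

**Problem Definition.** The obstruction appears with four linear functions on the plane. For $t\in[0,1/2]$ and a small $\delta>0$, let their common descent condition be
$$v_1>0,\qquad v_2>0,\qquad (t-\tfrac14)v_1<\delta v_2,\qquad(\tfrac14-t)v_2<\delta v_1 .\tag{9}$$
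This system always has a solution. However, the ratio $v_2/v_1$ must exceed $s/\delta$ at $t=\frac14+s$ and be below $\delta/s$ at $t=\frac14-s$. If a sample reveals only a coin of bias $t$, the mean of any rule is a polynomial of degree at most $B$ in $t$. Such a swing at all scales $s$ forces a degree of order $\log^2(1/\delta)$. Lemma 3 creates exponentially many swings by adding rows.

**Theorem 3** (Necessary batch size). *If $q\ge4$ and $\epsilon\le2^{-9q}$, then*
$$B^*(m,n,\epsilon)\ge10^{-3}\,2^{q/4}\log^2(1/\epsilon).$$
*This holds even if (3) is required only at feasible points and $\xi$ takes two values.*

With Theorem 2, this gives $c\,2^{q/4}\le B^*/\log^2(1/\epsilon)\le Cq^22^q$ in the stated range.

### 5.2 Iteration Complexity

A method might violate (3) at individual steps, or use rare large steps, and still succeed with good probability. The next theorem therefore assumes nothing about the means or moments of the steps.

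**Theorem 4** (Quasi-polynomial barrier). *Let $m\ge4$, $n=0$ and $\lambda=\log\frac1{\epsilon\sqrt B}\ge Cm$. There is a family of problems with $m$ linear objectives in dimension at most $m$, satisfying Assumption 1 and $R\ge\epsilon$ everywhere, with the following property. Suppose a stateless method with batch size $B$ achieves*
$$\mathbb P\big(f_i(x_T)<f_i(x_0)\text{ for all }i\big)\ge2/3$$
*on every member of the family. Then $T\ge\exp(c\,2^{m/4}\lambda^3)$.*

To compare the bounds, let $T^*(m,B,\epsilon)$ be the least horizon at which stateless methods with batch size $B$ can give the usual descent guarantee. That is, on every unconstrained problem with $L=1$, with probability at least $2/3$, the run visits an $\epsilon$-FJ point or ends with every objective lowered by at least one. Theorems 2 and 4 give the following.

**Corollary 1** (Optimal iteration complexity). *Let $m\ge4$, $\alpha\in(0,1]$ and $\epsilon\le e^{-Cm/\alpha}$. If $Cm^22^m\log^2(1/\epsilon)\le B\le\epsilon^{-2+\alpha}$, then*
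$$c\,\alpha^3\,2^{m/4}\log^3(1/\epsilon)\le\log T^*(m,B,\epsilon)\le Cm^22^m\log^3(1/\epsilon).$$

**Comparison with Tracking.** A running average gives the same guarantee in polynomial time with one sample per step. Hold $x$ fixed while averaging $Cm\epsilon^{-4}$ samples, and then move by $\epsilon/2$ against the unit vector of largest estimated margin. By Chebyshev's inequality, with probability at least $2/3$ all gradients are estimated within $\epsilon/4$ in each of $\lceil8/\epsilon^2\rceil$ rounds. Each round with $R\ge\epsilon$ then lowers every objective by at least $\epsilon^2/8$. On the problems of Theorem 4, one round of $\lceil48m/\epsilon^2\rceil$ samples already succeeds, so the exponent $2$ in the batch threshold is sharp.

**Order of Averaging.** Theorem 4 also covers heavy-ball momentum on the aggregated direction, and iterate averaging. On linear objectives, the final displacement of such a method is a fixed linear combination of the aggregated directions. It therefore has the same law as the displacement of a stateless method.

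## 6 Conclusions, Further Works, and Limitations

**Conclusions.** For a fixed number of functions, a batch of size $O(\log^2(1/\epsilon))$ suffices for feasible common descent in expectation, and this is optimal from four functions on. Large batches and tracking are needed for speed: without them, no gradient aggregation rule improves four or more objectives together in polynomial time in the worst case.

**Limitations and Future Works.** The base of the exponential is located only between $2^{1/4}$ and $2$. Algorithm 1 is not meant for practical use, and it does not identify which iterate is $\epsilon$-FJ. We bound the largest batch rather than the expected batch, and we use no projections. Theorem 4 concerns joint improvement from gradients alone. It does not cover rules that read function values or the iterate, whose digits can store state. Nor does it apply to finding an arbitrary Pareto stationary point, which fixed weights achieve at the possible expense of some objectives.

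# Appendix

- Section A collects the lemmas behind the lower bounds.
- Section B proves Theorems 1–4.
- Section C treats three objectives.

## A Important Lemmas

**Lemma 1** (Esseen, 1968). *Let $X_k$ be finitely many independent real random variables with medians $m_k$, and let $M>0$. Then*
$$\sup_a\mathbb P\Big(\Big|\sum_kX_k-a\Big|\le M\Big)\le C\Big(\sum_k\mathbb E\min\{1,(X_k-m_k)^2/M^2\}\Big)^{-1/2}.$$

Esseen's inequality is stated with $X_k-X_k'$, for an independent copy $X_k'$, in place of $X_k-m_k$. The form above follows from $\mathbb P(|X_k-m_k|\ge s)\le2\,\mathbb P(|X_k-X_k'|\ge s)$.

For an integer $N\ge1$, put $t_j=\frac{2j-1}{4N}$ for $j\in[N]$, and $b=\frac1{12N^2}$. For a nonzero rational function $Q$, define
$$\mathcal I(Q)=\sum_{j=1}^N\int_0^b\left|\log\frac{|Q(t_j+s)|}{|Q(t_j-s)|}\right|\frac{ds}s .$$
This functional is subadditive under products and quotients.

**Lemma 2** (Logarithmic integrals).

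*(a) (Newman, 1964) For $\zeta\in\mathbb C$, $\int_0^\infty\big|\log|\frac{\zeta+s}{\zeta-s}|\big|\frac{ds}s\le\pi^2/2$.*

*(b) Every nonzero polynomial satisfies $\mathcal I(Q)\le6\deg Q$.*

*(c) Let $\varrho>1$. If a polynomial has $Q(0)\ne0$ and $|Q(z)|\le e^\Lambda|Q(0)|$ for all complex $|z|\le\varrho$, then $\mathcal I(Q)\le26\Lambda/\log\varrho$.*

*Proof.* (a) For fixed $|\zeta|>0$, the integrand is largest when $\zeta$ is real. The integral then equals $2\int_0^1\log\frac{1+s}{1-s}\frac{ds}s=\pi^2/2$. For $\zeta=0$ it vanishes.

(b) Consider one factor $z-\zeta$. The point $t_j$ nearest to $\zeta$ contributes at most $\pi^2/2$. Every other $t_j$ has $|\zeta-t_j|\ge\frac1{4N}\ge3b$. Since $\big|\log|\frac{1+w}{1-w}|\big|\le3|w|$ for $|w|\le\frac12$, it contributes at most $12Nb=1/N$. The total is at most $\pi^2/2+1<6$.

(c) Normalize $Q(0)=1$. Suppose $Q$ has $k$ zeros in $|z|<\sqrt\varrho$. Divide $Q$ by the Blaschke factor $\varrho(z-\zeta)/(\varrho^2-\bar\zeta z)$ of each such zero, and call the quotient $F$. The maximum principle gives $|F|\le e^\Lambda$ on $|z|\le\varrho$, while $|F(0)|\ge\varrho^{k/2}$. Hence $k\le2\Lambda/\log\varrho$. By (b), these factors contribute at most $12k\le24\Lambda/\log\varrho$.

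The function $U=\Lambda-\log|F|$ is nonnegative and harmonic on $|z|<\sqrt\varrho$, with $U(0)\le\Lambda$. On $|z|\le\sqrt\varrho/2$, Harnack's inequality gives $U\le3\Lambda$ and then $|\nabla U|\le12\Lambda/\sqrt\varrho$. Thus $\mathcal I(F)\le24Nb\Lambda/\sqrt\varrho\le2\Lambda/\log\varrho$. ∎

**Lemma 3** (Hard family). *Let $q\ge4$, $K=\max\{0,\lfloor(q-6)/4\rfloor\}$, $N=2^K$ and $0<\delta\le1/N$. There are matrices $J(t)=J_0+tJ_1$, with $q$ rows and at most $q$ columns, such that:*

*(a) the rows of $J_0$ and $J_1$ have norms at most $0.3$ and $0.2$, respectively;*

*(b) $\operatorname{mar}(J(t))\ge\delta^2/(40\sqrt q)$ for $t\in[0,\frac12]$;*

*(c) if $j\in[N]$, $0<s\le b$ and $J(t_j\pm s)v^\pm>0$, then $v_1^\pm,v_2^\pm>0$ and*
$$\sum_{i=1}^2\big|\log(v_i^+/v_i^-)\big|\ge2\log\frac{s}{4N\delta}.\tag{10}$$

*Proof.* We give a system of strict linear inequalities. The matrix $J(t)$ is one tenth of its coefficient matrix, with rows repeated if necessary.

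*Construction.* For $K=0$, use (9), and put $\chi_1=t-\frac14=-\chi_2$.

For $K\ge1$, use one block for each $i\in\{1,2\}$. In block $i$, write $\tau=t+\frac{i-1}{2N}$, $v=v_i$ and $v'=v_{3-i}$. The block has its own variables $y_*,y_1,\dots,y_K$. With the abbreviation $y_0=\tau v$, its inequalities are
$$\begin{gathered}v>0,\qquad \tau v-y_*>0,\\ 2y_{k-1}-y_k>0,\qquad 2v-2y_{k-1}-y_k>0\qquad(k\in[K]),\\ \sum_{k=1}^K4^{-k}y_k+\tau y_*-\Big(\tau-\frac3{16N^2}\Big)v+\delta v'>0 .\end{gathered}\tag{11}$$
There are $4K+6$ rows and $2K+4$ variables. The coefficients are affine in $t$, and (a) holds by inspection.

*The tent map.* Let $\Phi(y)=\min\{2y,2-2y\}$ and $I_K=\sum_{k=1}^K4^{-k}\Phi^{\circ k}$. Each $I_K$ is $1$-Lipschitz on $\mathbb R$, so $y+I_{K-1}(y)$ is nondecreasing. Also $I_K=\frac14(\Phi+I_{K-1}\circ\Phi)$. Induction on $K$ shows that real numbers with $y_k\le\Phi(y_{k-1})$ satisfy $\sum_k4^{-k}y_k\le I_K(y_0)$.

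The function $\phi(y)=y-y^2$ satisfies $\phi=\frac14(\Phi+\phi\circ\Phi)$. Let $\theta$ be the fractional part of $N\tau$. For $\tau\in[0,1]$ we have $\Phi^{\circ K}(\tau)\in\{\theta,1-\theta\}$, so iteration gives $\phi(\tau)-I_K(\tau)=\theta(1-\theta)/N^2$. For block $i$, define
$$\chi_i=\phi(\tau)-I_K(\tau)-\frac3{16N^2}=\frac{(\theta-\frac14)(\frac34-\theta)}{N^2}.$$
The two values of $\theta$ differ by $\frac12$ modulo one. Hence at least one $\chi_i$ is nonpositive, and both are at most $\frac14$. The same is true for $K=0$.

*Proof of (c).* A solution of (11) has $\sum_k4^{-k}y_k\le vI_K(\tau)$ and $\tau y_*\le\tau^2v$. The last row therefore gives
$$\chi_iv_i<\delta v_{3-i}\qquad(i=1,2),$$
which also holds for (9). At one of the points $t_j\pm s$ we have $\chi_1\ge s(\frac12-Ns)/N\ge\frac s{4N}$. At the other, $\chi_2$ obeys the same bound. So $v_2/v_1$ exceeds $\frac s{4N\delta}$ at one point and is below its reciprocal at the other. This gives (10).

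*Proof of (b).* Choose $i$ with $\chi_i\le0$, and set $v_i=1$, $v_{3-i}=\delta$ and $\eta=\delta^2/4$. In each block, take
$$y_*=\tau v-\eta,\qquad y_k=v\,\Phi^{\circ k}(\tau)-(2^k-1)\eta .$$
All rows but the last have value at least $\eta$. The last row is at least $\delta^2-2\eta$ in block $i$, and at least $\delta-\delta/4-2\eta$ in the other block. Both numbers are at least $\eta$. The same $v_1,v_2$ work for (9). All coordinates have modulus at most one, so the margin is at least $\eta/(10\sqrt q)$. ∎

For the last lemma, let $u_0=e^{-\lambda/2}/\sqrt B$, and let $\mu_t$ be the law of $B$ independent signs with mean $u_0t$. For $t\in[0,\frac12]$, let $(\zeta_k^0,\zeta_k^t)$, $k\in[T]$, be independent maximal couplings of $\mu_0$ and $\mu_t$. Here $o(1)$ tends to zero as $\lambda\to\infty$, uniformly in all other data.

**Lemma 4** (Sums behave like polynomials). *Let $T\le\exp(e^{\lambda/5})$, let $\varphi_k:\{\pm1\}^B\to\mathbb R$ be arbitrary, and put $S(t)=\sum_k\varphi_k(\zeta_k^t)$. There is a deterministic polynomial $P$ with $P(0)=0$ such that the random polynomial $Q=S(0)+P$ satisfies:*

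*(a) for each $t\in[0,\frac12]$, $\frac12|Q(t)|\le|S(t)|\le2|Q(t)|$ with probability $1-o(1)$;*

*(b) with probability $1-o(1)$, $|Q(z)|\le4T|Q(0)|$ for all complex $|z|\le e^{\lambda/2}$.*

*Proof.* The density of $\mu_t$ with respect to $\mu_0$ is $\mathcal L_t=\prod_{l=1}^B(1+u_0t\xi_l)$. On the set $\mathcal A=\{|\sum_l\xi_l|\le\sqrt Be^{\lambda/8}\}$, we have $|\log\mathcal L_t|\le e^{-3\lambda/8}+e^{-\lambda}$. Hence $|\mathcal L_t-1|\le\rho:=e^{-\lambda/4}$ on $\mathcal A$ for large $\lambda$. Hoeffding's inequality gives $\mu_t(\mathcal A^c)\le2\exp(-e^{\lambda/4}/4)=o(1)/T$.

For functions $F_k$ with values in $[0,1]$, maximality of the coupling now gives
$$\begin{aligned}\sum_k\mathbb E\Big[\big(F_k(\zeta_k^0)+F_k(\zeta_k^t)\big)\mathbf 1\{\zeta_k^0\ne\zeta_k^t\}\Big]&=\sum_k\int F_k|\mathcal L_t-1|\,d\mu_0\\&\le\rho\sum_k\int F_k\,d\mu_0+o(1).\end{aligned}\tag{12}$$
Let $m_k$ be a median of $\varphi_k$ under $\mu_0$.

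*Case A: $\sum_k\mu_0(\varphi_k\ne m_k)\le\rho^{-1/2}$.* Take $F_k=\mathbf 1\{\varphi_k\ne m_k\}$ in (12). Then $S(t)=S(0)$ with probability $1-o(1)$, and $P=0$ works.

*Case B: otherwise.* By continuity, some $M>0$ satisfies
$$\sum_k\int\min\{1,(\varphi_k-m_k)^2/M^2\}\,d\mu_0=\rho^{-1/2}.$$
Let $Y_k$ be $\varphi_k-m_k$ clipped to $[-M,M]$. Define
$$V=\sum_k\big(Y_k(\zeta_k^t)-Y_k(\zeta_k^0)\big),\qquad P(z)=\sum_k\int Y_k(\mathcal L_z-1)\,d\mu_0,$$
so that $\mathbb EV=P(t)$. With $F_k=Y_k^2/M^2$, the right side of (12) is $o(1)$.

This has two consequences. First, $S(t)-S(0)=V$ with probability $1-o(1)$, because failure requires an unequal pair with $F_k=1$ at one of its members. Second, independence gives $\operatorname{Var}V=o(1)M^2$. By Chebyshev's inequality, $|S(t)-Q(t)|\le M/2$ with probability $1-o(1)$.

Lemma 1, applied to $S(0)$, gives $\mathbb P(|Q(t)|\le M)\le C\rho^{1/4}=o(1)$. This proves (a).

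For complex $|z|\le e^{\lambda/2}$, the Cauchy–Schwarz inequality gives
$$\int|\mathcal L_z|\,d\mu_0\le(1+u_0^2|z|^2)^{B/2}\le\sqrt e .$$
Hence $|P(z)|\le3TM$. Since $|Q(0)|>M$ with probability $1-o(1)$, (b) follows. ∎

## B Detailed Proofs

### B.1 Proof of Theorem 1

**1. Nearly correct candidates give descent.** Since $M\succeq\eta I$, we have $\|w^S\|_1\le p/\eta=Z/2$. Since $|G_{ij}|\le1$, it follows that $\|Gw^S\|_\infty\le Z/2$ and $|z_i^S|\le Z$.

Call $S$ *admissible* if $z^S\ge-\frac1{4p}\mathbf 1$. For such $S$, the vector $w=w^S$ satisfies
$$w\ge-\tfrac1{4p}\mathbf 1,\qquad Mw\ge\tfrac34\mathbf 1,\qquad w^\top Mw=\mathbf 1^\top w .$$
Let $\omega=\sum_i\max\{w_i,0\}$. Choose a unit vector $v$ with $\epsilon\le\langle a_i,v\rangle\le1$ for all $i$. Then
$$\epsilon\omega-\tfrac14\le\langle J^\top w,v\rangle\le\sqrt{w^\top Mw}\le\sqrt\omega,$$
which forces $\omega\le4/\epsilon^2$. Thus $\eta w\le\frac14\mathbf 1$ and $Gw=Mw-\eta w\ge\frac12\mathbf 1$.

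**2. The gate suppresses the other candidates.** For $z\ge0$ we have $\psi(-z)\le\psi(z)$, so $\sigma(z)\ge\frac12$. For $z\in[2^{-\ell},1]$, some node $2^{-j}$ lies in $(z/2,z]$. Its factor gives $\psi(-z)/\psi(z)\le3^{-2r}$. Hence $0\le\sigma\le9^{-r}$ on $[-1,-2^{-\ell}]$.

Every inadmissible $S$ therefore has weight $\prod_i\sigma(z^S_i/Z)\le9^{-r}$ in (5). The support $S^*$ of the minimizer of $\frac12w^\top Mw-\mathbf 1^\top w$ over $w\ge0$ has $z^{S^*}\ge0$, so its weight is at least $2^{-p}$. Consequently,
$$\frac{GW(G)}{A(G)}\ge\Big(2^{-p-1}-2^p9^{-r}\frac Z2\Big)\mathbf 1\ge2^{-p-2}\mathbf 1 .\tag{13}$$

**3. Degree and size.** By Cramer's rule, $D_S$, $D_Sw_i^S$ and $D_Sz_i^S$ are polynomials in $G$ of degree at most $p$ and coefficient norm at most $2^p(p+1)!$. Moreover,
$$D_S^k\,\psi(\pm z_i^S/Z)=\prod_{j=0}^\ell\big(2^{-j}D_S\pm D_Sz_i^S/Z\big)^{2r}.$$
Let $F=2^p(pk+1)$. Each entry of $W$ is thus a sum of $2^p$ products of $F$ polynomials, each of degree at most $p$ and coefficient norm at most $2^{p+1}(p+1)!$.

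Since $\ell,r\le C\Xi$, we have $F\le Cp2^p\Xi^2$. The degree is at most $pF$, and the sum of the coefficient norms is at most $\exp(CpF\Xi)$.

Finally, $D_S\ge\eta^p$ and $\psi(z)+\psi(-z)\ge\psi(0)=2^{-k\ell/2}$. Hence $A(G)\ge(\eta^p2^{-\ell})^F\ge\exp(-CpF\Xi)$. Combining these bounds with (13) proves the theorem. ∎

### B.2 Proof of Theorem 2

**1. Descent.** We first show that $R(x)\ge\epsilon$ gives the matrix (7) a margin of at least $\epsilon/3$. Otherwise, some $(\nu,\mu,\nu_0)\in\Delta_{q+1}$ combines its rows into a vector of norm $\rho<\epsilon/3$. The last coordinate gives $|\nu_0-\sum_j\mu_jg_j|\le\rho$, so $-\sum_j\mu_jg_j\le\rho$. Since $|g_j|\le1$, it also gives $\nu_0\le\rho+1-\nu_0$, so $1-\nu_0\ge\frac13$. Using $(\nu,\mu)/(1-\nu_0)$ in (2) yields $R(x)\le3\rho<\epsilon$, a contradiction.

Let $(h,h_0)$ be the mean in (6). Theorem 1 gives
$$\langle\nabla f_i,h\rangle\ge\kappa,\qquad\langle\nabla g_j,h\rangle\ge\kappa+g_jh_0,\qquad h_0\ge\kappa .$$
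This proves i).

**2. Convergence.** Let $h_t$ be the conditional mean of $H_t$. By (6), $\|h_t\|\le1$. For each $\varphi$ among the $f_i$ and $g_j$, smoothness gives
$$\varphi(x_{t+1})\le\varphi(x_t)-\gamma\langle\nabla\varphi(x_t),h_t\rangle-\gamma\langle\nabla\varphi(x_t),H_t-h_t\rangle+\tfrac L2\gamma^2\|H_t\|^2 .\tag{14}$$
The terms containing $H_t-h_t$ sum to a martingale with second moment at most $\gamma^2T$. By Doob's inequality, its modulus exceeds $\epsilon/4$ by time $T$ with probability at most $16\gamma^2T/\epsilon^2$. By Markov's inequality, the last terms sum to more than $\epsilon/4$ with probability at most $2L\gamma^2T/\epsilon$.

The total failure probability is at most $(16q+L)\gamma^2T/\epsilon^2\le\beta$. This inequality also gives $\gamma\le\epsilon/4$.

Suppose no failure occurs, and let $t\le\min\{\tau,T\}$. Summing (14) proves (8) for $f_i$. If $g_j(x_t)>0$, let $s<t$ be the last index with $g_j(x_s)\le0$. The drift term is at most $\gamma$ at step $s$, and it is negative at steps $s+1,\dots,t-1$. Hence $g_j(x_t)\le\gamma+\epsilon/2+\epsilon/4\le\epsilon$. ∎

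### B.3 Proof of Theorem 3

Apply Lemma 3 with $\delta^2=40\sqrt q\,\epsilon$. We have $2^{q/4}/5\le N\le2^{q/4-1}$. Therefore
$$(48N^3\delta)^4\le q\,2^{3q+21}\epsilon^2\le\epsilon,$$
and in particular $\delta\le1/N$.

Let $\xi\in\{0,1\}$ have mean $t$. Take the $m$ sampled objectives and $n$ sampled constraints to be the entries of
$$(J_0+\xi J_1)\,x\big/\sqrt{1+\|x\|^2}.$$
Assumption 1 holds by Lemma 3(a). At $x=0$, every constraint value is zero, the sampled Jacobian is $J_0+\xi J_1$, and $R(0)=\operatorname{mar}(J(t))\ge\epsilon$.

The mean of a rule with batch size $B$ is
$$h(t)=\sum_{\zeta\in\{0,1\}^B}t^{|\zeta|}(1-t)^{B-|\zeta|}\,\mathbb E[H\mid\zeta],$$
a polynomial of degree at most $B$. Condition (3) says that $J(t)h(t)>0$ on $(0,\frac12]$. Lemma 2(b) and (10) give
$$12B\ge\mathcal I(h_1)+\mathcal I(h_2)\ge N\int_{4N\delta}^b2\log\frac s{4N\delta}\,\frac{ds}s=N\log^2\frac1{48N^3\delta}\ge\frac N{16}\log^2\frac1\epsilon .$$
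Thus $B\ge2^{q/4}\log^2(1/\epsilon)/960$. ∎

### B.4 Proof of Theorem 4

**1. The problems.** Apply Lemma 3 with $q=m$ and $\delta^2=40\sqrt m\,e^{-\lambda/2}$. For a large enough constant in $\lambda\ge Cm$,
$$4N\delta\le e^{-\lambda/5},\qquad b\ge e^{-\lambda/20},\qquad N\lambda^3\le e^{\lambda/5}.$$
We may assume $T\le\exp(N\lambda^3)$, since otherwise there is nothing to prove.

For $t\in[0,\frac12]$, let $\xi$ be a sign with mean $u_0t$, where $u_0=e^{-\lambda/2}/\sqrt B$. Take the sampled objectives to be the entries of $(u_0J_0+\xi J_1)x$. Assumption 1 holds. The mean Jacobian $u_0J(t)$ has margin at least $u_0e^{-\lambda/2}=\epsilon$.

The samples do not depend on $x$. For a fixed seed, the displacement $S(t)=x_0-x_T$ is therefore a sum of functions of independent batches. The method succeeds exactly when $J(t)S(t)>0$.

**2. Passing to polynomials.** Draw $j$ uniformly from $[N]$ and $\log s$ uniformly from $[-\lambda/10,-\lambda/20]$. Put $t^\pm=t_j\pm s$. Fix a seed for which the success probabilities at $t^+$ and $t^-$ sum to at least $4/3$ on average over $(j,s)$.

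Apply Lemma 4 to the first two coordinates of $S$, with the same couplings. This gives polynomials $Q_1,Q_2$ whose only randomness comes from the reference batches $(\zeta_k^0)$. Call $t$ *good* if some $v$ with $J(t)v>0$ satisfies
$$\tfrac12|Q_i(t)|\le v_i\le2|Q_i(t)|\qquad(i=1,2).$$
This event depends only on the reference batches. By Lemma 4(a), its probability is at least the success probability at $t$, minus $o(1)$.

With probability at least $\frac13-o(1)\ge\frac14$ over $(j,s)$ and the reference batches, both $t^\pm$ are good and both polynomials obey Lemma 4(b). By Fubini's theorem, we can fix the reference batches so that Lemma 4(b) holds and both $t^\pm$ are good for at least a quarter of the pairs $(j,s)$. Goodness shows that neither polynomial is zero, so Lemma 4(b) gives $Q_i(0)\ne0$.

**3. Comparing the two estimates.** For each such pair, (10) gives
$$\sum_{i=1}^2\left|\log\frac{|Q_i(t^+)|}{|Q_i(t^-)|}\right|\ge2\log\frac s{4N\delta}-2\log4\ge\frac\lambda5-2\log4\ge\frac\lambda6 .$$
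Integrate this bound, and apply Lemma 2(c) with $\varrho=e^{\lambda/2}$ and $\Lambda=\log(4T)$:
$$\frac N4\cdot\frac\lambda{20}\cdot\frac\lambda6\le\mathcal I(Q_1)+\mathcal I(Q_2)\le\frac{104\log(4T)}\lambda .$$
Since $N\ge2^{m/4}/5$ and $\lambda$ is large, $\log T\ge c\,2^{m/4}\lambda^3$. ∎

## C Extension: Three Objectives

The hypothesis $q\ge4$ in Theorem 3 cannot be dropped.

**Theorem 5.** *As $\epsilon\to0$, $B^*(3,0,\epsilon)=\Theta(\log(1/\epsilon))$.*

**Lower bound.** Let $\delta=5\epsilon$. Use the sampled gradients $\frac12(1,0)$, $\frac12(0,1)$ and $-\frac12(\xi,\xi')$, where $\xi,\xi'$ are independent signs with means $u,u'$. If $u\le-\delta$ or $u'\le-\delta$, the direction $(1,\delta/2)$ or $(\delta/2,1)$ shows that the margin is at least $\epsilon$.

On this region, the coordinates $h_1,h_2$ of the mean of a descent rule are positive, and so is $h_3=-uh_1-u'h_2$. All three are polynomials of degree at most $B+1$ in each variable.

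Fix $a,a'\in[\delta,1]$. If $ah_1\le a'h_2$ at $(-a,-a')$, then $h_3/h_1\ge2a$ there, whereas $h_3/h_1<a$ at $(-a,a')$. Otherwise $h_3/h_2\ge2a'$ at $(-a,-a')$, whereas $h_3/h_2<a'$ at $(a,-a')$. In either case,
$$\sum_{i\in\{1,3\}}\left|\log\frac{h_i(-a,-a')}{h_i(-a,a')}\right|+\sum_{i\in\{2,3\}}\left|\log\frac{h_i(-a,-a')}{h_i(a,-a')}\right|\ge\log2 .$$
Integrate against $da\,da'/(aa')$, and apply Lemma 2(a) to each linear factor in the variable whose sign changes. This gives $2\pi^2(B+1)\ge\log2\cdot\log(1/\delta)$.

**Upper bound.** Let $\mathcal K$ be the compact set of Gram matrices of three vectors with norms at most one and margin at least $\epsilon$. By the estimator in (6), it suffices to find a polynomial map $W$ of degree $O(\log(1/\epsilon))$ with $GW(G)>0$ on $\mathcal K$.

Suppose first that $G\in\mathcal K$ has rank two, with unit null vector $u$. Then $\operatorname{adj}G=E\,uu^\top$, where $E=\operatorname{tr}\operatorname{adj}G>0$. Choose a unit vector $v$ with all $\langle a_i,v\rangle\in[\epsilon,1]$. Since $\sum_iu_i\langle a_i,v\rangle=0$, two entries of $u$ have opposite signs and moduli at least $\epsilon/4$.

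Use the gate (4) with $r=2$ and $\ell=\lceil\log_2(4/\epsilon)\rceil$. Because $\psi$ has positive coefficients, $2\sigma(z)-1=z\,\vartheta(z^2)$ for a rational function $\vartheta$ whose numerator and denominator are positive on $[0,1]$. Put
$$s_i=u_i\vartheta(u_i^2),\qquad y_i=\vartheta(u_i^2)\Big(\|s\|^2-s_i\sum_js_j\Big).$$
Then $u^\top y=0$. Up to reordering, $s_1\in[0.97,1]$, $s_2\in[-1,-0.97]$ and $|s_3|\le1$. Each bracket is therefore at least $2(0.97)^2-\frac14$, so $y>0$. Since $y$ lies in the range of $G$,
$$G\big((\operatorname{tr}G)I-G\big)y=Ey>0 .$$

The vector $y$ is a rational function of degree $O(\ell)$ in the entries of $uu^\top=\operatorname{adj}G/E$. Clear the positive denominators in $((\operatorname{tr}G)I-G)y$, and multiply once more by $E$. This gives a polynomial map $W_2$ of degree $O(\ell)$. It satisfies $GW_2>0$ on the rank-two members of $\mathcal K$ and vanishes on the rank-one members.

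On the rank-one members, $G\mathbf 1>0$. By compactness, $G(\mathbf 1+\Lambda W_2)>0$ on all singular members for a large constant $\Lambda$. Finally, $G\operatorname{adj}(G)\mathbf 1=\det(G)\mathbf 1$. A second use of compactness shows that
$$W=\mathbf 1+\Lambda W_2+\Lambda'\operatorname{adj}(G)\mathbf 1$$
works on all of $\mathcal K$ for a large constant $\Lambda'$. ∎
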